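# Short Proofs of the Uniform Expressiveness Results for Aggregation in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Hauke and Wałęga: graph neural networks (GNNs) with arbitrary aggregation capture infinitary graded modal logic of finite rank, and with global readout they capture infinitary $\mathrm C^2$ of finite rank. This holds even for simple GNNs, which use affine maps, ReLU, and a final threshold. The proof rests on one elementary lemma about logical types and treats both architectures together. We also show that iterating one integer-valued rule gives sum aggregation the full power of these logics when combination functions are unrestricted. The comparisons of sum, mean, and max then follow briefly. The sum construction needs no readout, which corrects one separation stated in the original paper.

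## 1 Introduction

Graph neural networks (GNNs) classify the nodes of a graph by repeatedly updating a vector at each node from the vectors of its neighbours (Gilmer et al. 2017). In *aggregate-combine* GNNs (AC-GNNs) this is the only communication. In *aggregate-combine-readout* GNNs (ACR-GNNs) each node also receives a summary of the whole graph.

Colour refinement describes which nodes AC-GNNs can tell apart (Morris et al. 2019; Xu et al. 2019). *Uniform expressiveness* concerns the classifiers that one network computes on all graphs. Its logical study began with Barceló et al. (2020), who related the two architectures to graded modal logic (GML) and to the two-variable counting logic $\mathrm C^2$. Ahvonen et al. (2024) matched unrestricted AC-GNNs with infinitary GML, and max aggregation has been matched with modal logic (Cuenca Grau, Feng, and Wałęga 2026; Schönherr and Lutz 2026). Kuusisto and Lutz (2026) survey the area.

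The central theorem of Hauke and Wałęga (2026, Theorem 9) states that

$$\text{simple AC-GNN}=\text{AC-GNN}=\mathcal L\mathrm{GML}_\omega,$$
$$\text{simple ACR-GNN}=\text{ACR-GNN}=\mathcal L\mathrm C^2_\omega .$$

Theirs is the only proof of the full statement that we know. It passes through two refinement algorithms and links them to finitary logics, using the theorem of Cai, Fürer, and Immerman (1992) and results on tree unravellings. It then lifts these links to infinitary logics by truncating counting quantifiers. A formula of rank $\ell$ is finally translated into $\ell+5$ layers, five of which serve to look up the answer in a table.

We address two questions:

- Can the theorem be proved directly from the definitions?
- Does such a proof also shorten the comparison of sum, mean, and max?

Both answers are positive. Working with infinitary types from the start removes the refinement algorithms, the imported theorems, and the truncation. We keep Hauke and Wałęga's ideas of hashing multisets and of tabulating one answer for each label. However, we perform the whole lookup in one layer, because Hamming distance to a fixed label is an affine function. This gives $\ell+1$ layers for both architectures (Theorem 5).

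Table 1 lists the resulting relations. They agree with those of Hauke and Wałęga except in one place. Their paper states that AC-GNN(sum) $<$ AC-GNN, whereas under its definitions the two classes are equal (Theorem 6). Citations below give credit and context; no proof depends on them.

| Networks | Relations, with or without readout |
|---|---|
| unrestricted | max $<$ mean $<$ sum $=$ all $=$ logic |
| simple | max $<$ sum $<$ all $=$ logic; max $<$ mean $<$ all; sum $\not\le$ mean |

*Table 1: Expressiveness by aggregation function, where "all" means arbitrary aggregation. As in the original paper, max $<$ mean for simple networks allows a step activation.*

Section 2 fixes the definitions and Section 3 proves the lemma on types. Section 4 contains the main theorem and the results on sum. Section 5 treats mean and max, and Section 6 concludes.

## 2 Preliminaries

**Graphs** Fix $d\ge1$. A *graph* $G=(V,E,\lambda)$ is finite, undirected, and loop-free, with labelling $\lambda:V\to\{0,1\}^d$. A *pointed graph* $(G,v)$ has a distinguished node $v$, whose set of neighbours is $N(v)$.

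For a function $f$ on pointed graphs we shorten $f(G,v)$ to $f(v)$, and write $f[S]$ for the multiset $\{\!\{f(u)\}\!\}_{u\in S}$. We say that $f$ *determines* $g$ if $f(G,v)=f(H,w)$ implies $g(G,v)=g(H,w)$ for all pointed graphs. In that case $f[S]$ also determines $g[S]$.

**Graph Neural Networks** We treat two settings together. Put $U=V$ in the *ACR setting* and $U=\emptyset$ in the *AC setting*. A GNN starts from $\lambda^{(0)}=\lambda$ and applies finitely many layers

$$\lambda^{(i+1)}(v)=\mathsf{comb}\Big(\lambda^{(i)}(v),\ \mathsf{agg}\big(\lambda^{(i)}[N(v)]\big),\ \mathsf{read}\big(\lambda^{(i)}[U]\big)\Big).$$

Each layer has its own three functions, which are arbitrary vector-valued functions of matching dimensions. An arbitrary function $\mathsf{cls}$ then accepts or rejects the last vector of $v$. In the AC setting the readout is a constant, which we regard as part of $\mathsf{comb}$. Vectors may range over $\mathbb Q$ or over $\mathbb R$; our proofs work for either choice. We define functions only on the arguments that matter and extend them arbitrarily.

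A GNN is *simple* if two conditions hold:

- Each combination function has the form $\sigma(\mathbf{xA}+\mathbf{yC}+\mathbf{zD}+\mathbf b)$ with rational parameters. Unless stated otherwise, $\sigma$ is $\mathsf{ReLU}(t)=\max(0,t)$, applied to each entry.
- The function $\mathsf{cls}$ tests whether all entries are $\ge t$, or whether all are $>t$, for a fixed rational $t$.

We write GNN(sum), GNN(mean), and GNN(max) when every aggregation and readout is the named entrywise operation. These operations return zero on the empty multiset.

**Logics** Formulae of $\mathcal L\mathrm C^2$ use two variables $x,y$, equality, the edge predicate $E$, and predicates $P_1,\dots,P_d$ for the bits of a label. They are closed under the quantifiers $\exists_k$ ("there are at least $k$") and under *Boolean combinations*, which here include infinite conjunctions and disjunctions. In the fragment $\mathcal L\mathrm{GML}$, a formula in $x$ is a Boolean combination of atoms in $x$ and formulae $\exists_k y\,(E(x,y)\wedge\psi(y))$, where $\psi(y)$ is again in the fragment. Formulae in $y$ arise by swapping the two variables.

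The *rank* of a formula is its depth of quantifier nesting, and the subscript $\omega$ restricts a logic to finite ranks. We write $\mathsf L$ for $\mathcal L\mathrm{GML}_\omega$ in the AC setting and for $\mathcal L\mathrm C^2_\omega$ in the ACR setting. An *$\mathsf L$-classifier* is a formula of $\mathsf L$ with no free variable other than $x$.

**Expressive Power** For families of classifiers, $\mathcal F\le\mathcal F'$ means that every class of pointed graphs defined by a member of $\mathcal F$ is also defined by a member of $\mathcal F'$. We write $=$ if the converse holds too, and $<$ if it fails. Statements about "GNN" and $\mathsf L$ apply to each of the two settings.

## 3 Types and Logics

We group pointed graphs by the formulae they satisfy.

**Definition 1.** *Two pointed graphs have the same $i$-type if they satisfy the same $\mathsf L$-classifiers of rank at most $i$. The $i$-type $\tau_i(v)$ is the equivalence class of $(G,v)$ under this relation.*

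Clearly $\tau_{i+1}$ determines $\tau_i$. Infinite connectives make types definable at once.

**Proposition 2.** *Every union of $i$-types is defined by an $\mathsf L$-classifier of rank at most $i$.*

*Proof.* For distinct $i$-types $s,t$, choose a classifier $\delta_{s,t}$ of rank at most $i$ that is true on $s$ and false on $t$, negating if necessary. Then $\chi_s=\bigwedge_{t\ne s}\delta_{s,t}$ defines $s$, and disjunctions of the $\chi_s$ define unions. □

The next lemma is the classical link between counting logic and refinement (Immerman and Lander 1990; Cai, Fürer, and Immerman 1992). The form we need has a direct proof.

**Lemma 3.** *The type $\tau_0(v)$ and the label $\lambda(v)$ determine each other. For every $i\ge0$, so do $\tau_{i+1}(v)$ and the triple*

$$\big(\lambda(v),\ \tau_i[N(v)],\ \tau_i[U]\big).$$

*Proof.* The first claim holds because the $P_j(x)$ are the only atoms in $x$ whose truth value can vary.

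The type $\tau_{i+1}(v)$ determines the triple through the formulae $P_j(x)$, $\exists_k y\,(E(x,y)\wedge\chi_s(y))$ and, in the ACR setting, $\exists_k y\,\chi_s(y)$, where $s$ ranges over $i$-types.

We prove the converse by induction on $i$. Let $(G,v)$ and $(H,w)$ have the same triple. Then $\tau_i(v)=\tau_i(w)$: for $i=0$ by the first claim, and for $i>0$ by induction, since $\tau_i$ determines $\tau_{i-1}$. There is also a bijection $\pi:N(v)\to N(w)$ preserving $i$-types. So $v$ and $w$ agree on atoms and on all formulae $\exists_k y\,(E(x,y)\wedge\psi(y))$ with $\psi$ of rank at most $i$. This settles the AC setting.

In the ACR setting, $G$ and $H$ have equally many nodes of each $i$-type. Hence $\pi$ extends to a bijection between all their nodes that preserves $i$-types and sends $v$ to $w$. A classifier of rank at most $i+1$ is a Boolean combination of atoms in $x$ and formulae $\exists_k y\,\psi(x,y)$ with $\psi$ of rank at most $i$. (A constituent beginning with $\exists_k x$ is a sentence, so we may swap its variables.) In turn, $\psi$ is a Boolean combination of atoms and of formulae of rank at most $i$ with at most one free variable. Thus the truth of $\psi(v,u)$ depends only on $\tau_i(v)$, on $\tau_i(u)$, and on whether $u$ is equal to $v$, adjacent to $v$, or neither. Since $\pi$ preserves these data, $v$ and $w$ agree on $\exists_k y\,\psi$. □

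## 4 GNNs and Infinitary Logics

The upper bound follows immediately.

**Proposition 4.** *GNN $\le\mathsf L$.*

*Proof.* We show by induction that $\tau_i$ determines $\lambda^{(i)}$. The case $i=0$ is part of Lemma 3. By the same lemma, $\tau_{i+1}(v)$ determines $\tau_i(v)$, $\tau_i[N(v)]$, and $\tau_i[U]$, hence all three arguments of $\mathsf{comb}$. A network with $\ell$ layers therefore accepts a union of $\ell$-types, and Proposition 2 applies. □

For the lower bound, the obstacle is that a simple network cannot apply an arbitrary function to a node's own vector. It must make its decision inside $\mathsf{agg}$ or $\mathsf{read}$, and neither sees the other's input. However, any neighbour already carries the required global information, so the final readout is needed only at isolated nodes.

**Theorem 5** (Hauke and Wałęga 2026, Theorem 9). *The following equalities hold:*

- *simple AC-GNN $=$ AC-GNN $=\mathcal L\mathrm{GML}_\omega$,*
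- *simple ACR-GNN $=$ ACR-GNN $=\mathcal L\mathrm C^2_\omega$.*

*Proof.* By Proposition 4, it suffices to express an $\mathsf L$-classifier $\varphi$ by a simple GNN. Let $\ell\ge1$ bound its rank. Fix an injection $\#$ from the countable set of finite multisets of tuples of natural numbers into $\mathbb N$. The first $\ell$ layers compute

$$\lambda^{(i+1)}(v)=\big(\lambda(v),\ \#\lambda^{(i)}[N(v)],\ \#\lambda^{(i)}[U]\big).$$

These layers are simple: $\mathsf{agg}=\mathsf{read}=\#$, and $\mathsf{comb}$ only copies non-negative entries. By Lemma 3 and induction, $\lambda^{(i)}$ determines $\tau_i$.

Again by Lemma 3, the truth of $\varphi(v)$ is determined by $\lambda(v)$, $\tau_{\ell-1}[N(v)]$, and $\tau_{\ell-1}[U]$. We recover the last two as follows.

- If $v$ has a neighbour, then $\lambda^{(\ell)}[N(v)]$ determines both, since the $\ell$-type of any one neighbour determines $\tau_{\ell-1}[U]$. So there is a function $f$ with values in $\{-1,1\}$ such that, at these nodes, $\varphi(v)$ holds exactly when $f(\lambda(v),\lambda^{(\ell)}[N(v)])=1$.
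- If $v$ is isolated, then $\tau_{\ell-1}[N(v)]$ is empty and $\lambda^{(\ell)}[U]$ determines $\tau_{\ell-1}[U]$. So there is a function $g$ with values in $\{0,1\}$ such that, at these nodes, $\varphi(v)$ holds exactly when $g(\lambda(v),\lambda^{(\ell)}[U])=1$.

Extend $f$ to the empty multiset by $f(a,\emptyset)=0$. The last layer has one entry for each $a\in\{0,1\}^d$, namely

$$\mathsf{ReLU}\Big(2\,\mathrm{dist}(\lambda(v),a)+f\big(a,\lambda^{(\ell)}[N(v)]\big)+g\big(a,\lambda^{(\ell)}[U]\big)\Big).$$

This layer is simple. We take $\mathsf{agg}(M)=(f(a,M))_a$ and $\mathsf{read}(M)=(g(a,M))_a$, and the Hamming distance

$$\mathrm{dist}(\mathbf x,a)=\sum_{j:\,a_j=0}x_j+\sum_{j:\,a_j=1}(1-x_j)$$

is affine in $\mathbf x$.

The network accepts if all entries are at least $1$. An entry with $a\ne\lambda(v)$ is always at least $2-1+0=1$. The entry with $a=\lambda(v)$ is at least $1$ exactly when $f=1$, or when $f=0$ and $g=1$. This happens exactly when $\varphi(v)$ holds. □

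We turn to sum aggregation. Positional notation encodes a multiset by a sum, provided that its size is bounded (Xu et al. 2019). Hauke and Wałęga obtain such a bound by reading out $|V|$ and carrying it through the network as a base. In factorial notation no common base is needed, and the values become large enough by themselves.

**Theorem 6.** *GNN(sum) $=\mathsf L$. Vectors of natural numbers suffice.*

*Proof.* Call a finite multiset $M$ of positive integers *sparse* if each of its elements is at least $|M|$. The sum $\sum_{j\in M}j!$ is injective on sparse multisets. Indeed, each $j$ occurs at most $j$ times. So if $k$ is the largest number whose multiplicities in two sparse multisets differ, their sums differ by at least $k!-\sum_{j<k}j\cdot j!=1$.

For a tuple $\mathbf z$ of natural numbers, let $\langle\mathbf z\rangle=2^{z_1}3^{z_2}5^{z_3}\cdots$ be its prime-power code. This code is injective on tuples of a given length, and it exceeds every entry. In every layer $i\ge1$, put

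$$\lambda^{(i)}(v)=c_i(v)!,\qquad c_i(v)=\Big\langle\lambda^{(i-1)}(v),\ \sum_{u\in N(v)}\lambda^{(i-1)}(u),\ \sum_{u\in U}\lambda^{(i-1)}(u)\Big\rangle .$$

The output of a layer determines its three inputs, and hence, by iteration, $\lambda(v)$.

All outputs are positive, so for $i\ge2$ we have $c_i(v)\ge|N(v)|$ and $c_i(v)\ge|U|$. If $i\ge3$ and $u\in N(v)$, then $v\in N(u)$, so

$$c_i(u)\ge\lambda^{(i-1)}(v)\ge c_{i-1}(v)\ge|N(v)|.$$

Thus $c_i[N(v)]$ and $c_i[U]$ are sparse for $i\ge3$. For these $i$, it follows that $\lambda^{(i+1)}(v)$ determines $\lambda^{(i)}[N(v)]$ and $\lambda^{(i)}[U]$.

By Lemma 3 and induction on $\ell\ge0$, the value $\lambda^{(\ell+3)}(v)$ determines $\tau_\ell(v)$. A suitable $\mathsf{cls}$ therefore expresses any given classifier of rank $\ell$. Proposition 4 gives the other inclusion. □

In the ACR setting this is Theorem 12 of Hauke and Wałęga (2026). In the AC setting it contradicts their Proposition 10 and the first half of their Corollary 11. Those rely on a lower bound of Grohe and Rosenbluth (2024), which concerns combination functions computed by feedforward networks and does not extend to arbitrary ones. Over the reals, it is already known that sum aggregation expresses all classifiers invariant under a fixed number of rounds of colour refinement (see Soeteman et al. 2026, Theorem 3.3). Theorem 6 shows that restricting to rational vectors does not restore the separation.

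For simple networks the separation does hold. We use the degree properties of Ahvonen et al. (2024, Remark 2.2).

**Proposition 7.** *Simple GNN(sum) $<\mathsf L$.*

*Proof.* The inclusion follows from Proposition 4. There are only countably many simple sum networks, since their parameters are rational. But for each of the uncountably many sets $S\subseteq\mathbb N$, the condition $|N(v)|\in S$ gives a different union of $1$-types, and all are definable by Proposition 2. □

The same argument separates sum from arbitrary aggregation whenever the combination and classification functions come from a countable family, such as feedforward ReLU networks with rational weights.

## 5 Comparison of Max, Mean, and Sum

Theorem 6 already gives GNN(mean) $\le$ GNN(sum). To simulate max, we pass through truth values, which avoids the thermometer encodings of Hauke and Wałęga (2026, Lemmas 19 and 20).

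A *modal formula* is a finite formula built from $P_1,\dots,P_d$ using $\neg$, $\wedge$, $\Diamond$ ("at some neighbour") and, in the ACR setting, $\Diamond_U$ ("at some node"). The *step activation* maps positive numbers to $1$ and all others to $0$. The next lemma combines the known description of max networks (Cuenca Grau, Feng, and Wałęga 2026; Schönherr and Lutz 2026) with the evaluation of subformulae due to Barceló et al. (2020).

**Lemma 8.** *Every GNN(max) is equivalent to a modal formula. Every modal formula is equivalent to a simple GNN(max), to a simple GNN(sum), and to a simple GNN(mean) with step activation.*

*Proof.* For a max network, we show by induction that $\lambda^{(i)}$ takes finitely many values $s$ over all graphs, and that each condition $\lambda^{(i)}(v)=s$ is defined by a modal formula $\beta_s$. This is clear for $i=0$. Since max ignores multiplicities, $\lambda^{(i+1)}(v)$ is determined by the truth values of the finitely many formulae $\beta_s$, $\Diamond\beta_s$ and, in the ACR setting, $\Diamond_U\beta_s$. This gives the inductive step. The network is equivalent to the disjunction of the $\beta_s$ over the accepted final values $s$.

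Conversely, given a modal formula, use one entry for each subformula. The first layer copies the label into the entries for atoms, and later layers keep those entries unchanged. Write $\mathbf x,\mathbf y,\mathbf z$ for the three arguments of $\mathsf{comb}$. The other entries are updated as follows:

| subformula | $\neg\psi$ | $\psi\wedge\theta$ | $\Diamond\psi$ | $\Diamond_U\psi$ |
|---|---|---|---|---|
| new entry | $\sigma(1-x_\psi)$ | $\sigma(x_\psi+x_\theta-1)$ | $\sigma(y_\psi)$ | $\sigma(z_\psi)$ |

Once the entries for the immediate subformulae hold their truth values at all nodes, these rules return the correct truth value, both for max with ReLU and for mean with the step activation. For sum with ReLU, take $\neg\Diamond$ and $\neg\Diamond_U$ as the primitive modalities instead, with rules $\sigma(1-y_\psi)$ and $\sigma(1-z_\psi)$. In each case all entries are correct after finitely many layers. A last layer keeps only the entry of the whole formula, and $\mathsf{cls}$ tests whether it is at least $1$. □

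Two small examples now complete Table 1.

**Theorem 9.** *In both settings:*

- *GNN(max) $<$ GNN(mean) $<$ GNN(sum);*
- *simple GNN(max) $<$ simple GNN(sum), and simple GNN(sum) $\not\le$ GNN(mean);*
- *simple GNN(max) $<$ simple GNN(mean), if the step activation is allowed.*

*Proof.* The inclusions follow from Lemma 8, Proposition 4, and Theorem 6.

A simple sum network expresses $|N(v)|\ge2$ by writing $1$ at every node, summing over neighbours, and applying the threshold $2$. Consider a single edge and a triangle, with all five nodes labelled alike. By induction on layers, a mean network gives all five nodes the same vector, and so does a max network. Neither can express this property.

A simple mean network, with either activation, expresses "more than a third of the neighbours satisfy $P_1$" by testing $\sigma(y_1-\tfrac13)>0$. Consider two stars, one with two leaves and one with three. In each, exactly one leaf satisfies $P_1$, and all other label bits are zero. The property holds only at the centre of the first star. By induction on layers, a max network gives one common vector to the two centres, one to the two $P_1$-leaves, and one to the three other leaves. So it cannot express this property. □

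## 6 Conclusions

The infinitary characterisations of simple AC-GNNs and ACR-GNNs follow from one lemma on types, a repeated hashing layer, and one decision layer. The same lemma and a factorial encoding show that, with unrestricted combination and classification functions, sum is as expressive as arbitrary aggregation, with or without readout.

We have not addressed the two questions left open by Hauke and Wałęga: whether simple sum networks can simulate simple mean networks, and whether ReLU can replace the step activation in the last item of Theorem 9.

## AI Declaration

This paper, including its proofs, was written by an AI system.

## References

Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024. Logical characterizations of recurrent graph neural networks with reals and floats. In *Proc. of NeurIPS*. arXiv:2405.14606.

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J. L.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. In *Proc. of ICLR*.

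Cai, J.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4):389–410.

Cuenca Grau, B.; Feng, E.; and Wałęga, P. A. 2026. The correspondence between bounded graph neural networks and fragments of first-order logic. In *Proc. of AAAI*.

Gilmer, J.; Schoenholz, S. S.; Riley, P. F.; Vinyals, O.; and Dahl, G. E. 2017. Neural message passing for quantum chemistry. In *Proc. of ICML*, 1263–1272.

Grohe, M., and Rosenbluth, E. 2024. Are targeted messages more effective? In *Proc. of LICS*.

Hauke, S. P., and Wałęga, P. A. 2026. How aggregation functions affect the uniform expressiveness of graph neural networks. In *Proc. of KR*.

Immerman, N., and Lander, E. 1990. Describing graphs: A first-order approach to graph canonization. In *Complexity Theory Retrospective*, 59–81. Springer.

Kuusisto, A., and Lutz, C. 2026. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011.

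Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *Proc. of AAAI*, 4602–4609.

Schönherr, M., and Lutz, C. 2026. Logical characterizations of GNNs with mean aggregation. In *Proc. of AAAI*. arXiv:2507.18145.

Soeteman, A.; Benedikt, M.; Grohe, M.; and ten Cate, B. 2026. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? In *Proc. of ICLR*.
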